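\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\prob}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\condprob}[2]{\mathbb{P}\left(#1 \,\middle|\, #2\right)}
\newcommand{\giro}{\texttt{Giro}}

\title{Optimism by Cauchy--Schwarz:\\ A Short Analysis of Bootstrapping Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the $O(K \Delta^{-1} \log n)$ regret bound of
\citet{kveton19garbage} for \giro, a bandit algorithm that bootstraps a history padded with
pseudo rewards. The hard step is to show that the bootstrap mean is optimistic often enough
after an unlucky history. We do this with one application of the Cauchy--Schwarz inequality
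and one Gaussian integral. The proof needs no Stirling approximation, no partition of the
histories, and no stopping times. It covers the whole parameter range of the original theorem
and has smaller constants. With one pair of pseudo rewards per pull, the constant that
measures optimism drops from about $10^{12}$ to about $720$.
\end{abstract}


\section{Introduction}
\label{sec:introduction}

In a \emph{multi-armed bandit} \citep{auer02finitetime,lattimore20bandit}, an agent
repeatedly pulls one of $K$ \emph{arms} and collects a random reward with an unknown mean. An
agent that always trusts its estimates may abandon the best arm after a few poor rewards.
\emph{Randomized exploration} guards against this by adding noise to the estimates.

\giro{} \citep{kveton19garbage} obtains the noise from the bootstrap. It stores $a$ zeros and
$a$ ones with every observed reward, resamples the history of each arm, and acts greedily on
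the resampled means. The main theorem of \citet{kveton19garbage} states that \giro{} has
logarithmic regret in a Bernoulli bandit whenever $a > 1 / \sqrt{2}$.

Their proof has three stages. A stopping-time argument, based on a theorem of Doob, reduces
the regret to tail probabilities of the bootstrap mean. Two case analyses treat long
histories. The longest stage bounds the expected inverse probability of optimism. It estimates
single binomial probabilities by Stirling's formula, adds them over a window, partitions the
histories into layers, and sums over the layers.

This paper makes three contributions. First, we replace the longest stage with a change of
measure, in which no binomial coefficient is estimated. This is the main new step. Second, we
shorten the other two stages by arranging known arguments so that a single unconditional tail
bound handles all long histories. Third, we obtain smaller constants. We use no result of
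\citet{kveton19garbage}.


\section{Setting}
\label{sec:setting}

We write $B(m, p)$ for the binomial distribution and $B(y; m, p)$ for its mass at $y$. The
bandit has $K$ arms and is played for $n$ rounds. Arm $i$ has i.i.d.\ Bernoulli rewards with
mean $\mu_i$, and $\Delta_i = \mu_1 - \mu_i > 0$ for $i > 1$. The smallest of these gaps is
$\Delta$. The arm pulled in round $t$ is $I_t$, and $T_{i, t}$ counts the pulls of arm $i$ in
rounds $1, \dots, t$. The \emph{regret} is
\begin{align*}
  R(n) = \sum_{i = 2}^K \Delta_i \, \E{T_{i, n}}\,.
\end{align*}
As usual, we draw the rewards of each arm in advance and reveal the $s$-th reward at the
$s$-th pull. So the history of an arm after $s$ pulls is defined for every $s$.

We need two textbook facts \citep[Chapter 2]{boucheron13concentration}. Let $S \sim B(m, p)$.
Hoeffding's lemma says that
\begin{align}
  \E{e^{\lambda (S - m p)}} \leq e^{\lambda^2 m / 8}
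  \quad \text{for all } \lambda \in \mathbb{R}\,.
  \label{eq:hoeffding}
\end{align}
Cantelli's inequality says that $\prob{S \leq m p - d} \leq \sigma^2 / (\sigma^2 + d^2)$ for
$d > 0$, where $\sigma^2$ is the variance of $S$. Since $\sigma^2 \leq m / 4$,
\begin{align}
  \prob{S \geq m p - \sqrt{m} / 2} \geq 1 / 2\,.
  \label{eq:cantelli}
\end{align}


\section{Bootstrapping with Pseudo Rewards}
\label{sec:giro}

\subsection{Algorithm \giro}

In round $t$, \giro{} gives each arm $i$ a random \emph{value} $\hat{\mu}_{i, t}$ and pulls
an arm of the largest value. Ties may be broken in any way. An arm that has not been pulled
has value $+\infty$. After $s \geq 1$ pulls, the history of an arm holds its $s$ rewards,
$a s$ additional zeros, and $a s$ additional ones. The value is the average of a fresh sample
of the same size, drawn from this history with replacement.

Let $\alpha = 2 a + 1$. For an arm with mean $\mu$ whose first $s$ rewards sum to $X$, the
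value is $U / m$, where
\begin{align}
  m = \alpha s\,, \qquad
  X \sim B(s, \mu)\,, \qquad
  V = a s + X\,, \qquad
  U \mid X \sim B(m, V / m)\,.
  \label{eq:model}
\end{align}
The original proof works in model \eqref{eq:model}, and so does ours. The model describes
\giro{} exactly when $a$ is an integer. For other $a$, \citet[Section 6.1]{kveton19garbage}
run the algorithm with $a s$ rounded at random. They do not analyze the rounding. We do so in
Appendix~\ref{sec:fractional}.

\subsection{Informal Justification}

Call the value \emph{optimistic} if $U \geq (a + \mu) s$. Had the history contained
$(a + \mu) s + \sqrt{m} / 2$ ones, the value would be optimistic with probability at least
$1 / 2$. The Cauchy--Schwarz inequality transfers this bound to the actual history, at a price
set by the $\chi^2$ divergence between the two bootstrap distributions. The price is at most
$\exp[b (Z + \sqrt{\alpha} / 2)^2]$, where
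\begin{align}
  Z = \frac{\mu s - X}{\sqrt{s}}\,, \qquad
  b = \frac{1}{a} + \frac{1}{a + 1} = \frac{2 a + 1}{a (a + 1)}\,.
  \label{eq:z and b}
\end{align}
The tails of $Z$ decay at least as fast as $\exp[-2 z^2]$. So the expected price is bounded
uniformly in $s$ when $b < 2$, which is exactly the condition $a > 1 / \sqrt{2}$.


\section{Analysis}
\label{sec:analysis}

Section~\ref{sec:general} reduces the regret to a concentration condition and an optimism
condition. Section~\ref{sec:bernoulli} applies the reduction to \giro, and
Section~\ref{sec:discussion} compares the outcome with the original theorem.

\subsection{General Randomized Exploration}
\label{sec:general}

Consider any algorithm that pulls an arm of the largest value, where unpulled arms have value
$+\infty$. The other values are drawn independently in each round, each from a distribution
determined by the history of its arm. For a threshold $\tau \in \mathbb{R}$, let $Q_{j, s}$ be
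the probability that the value of arm $j$ after $s$ pulls is at least $\tau$, given its first
$s$ rewards.

\begin{theorem}
\label{thm:general}
Fix an arm $i > 1$, a threshold $\tau$, and numbers $L \geq 0$ and $W \geq 1$. Suppose that
\begin{align}
  \E{Q_{i, s}} \leq n^{-2} \ \text{ and } \ \E{1 - Q_{1, s}} & \leq n^{-2}
  && \text{for all } s > L\,,
  \label{eq:concentration} \\
  \E{1 / Q_{1, s}} & \leq W
  && \text{for all } s \geq 1\,.
  \label{eq:optimism}
\end{align}
Then $\E{T_{i, n}} \leq W L + 2$.
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:general proof}. Long histories are handled by the union bound of
\citet{auer02finitetime}, and short ones by the one-round comparison of
\citet{agrawal13further}.
\end{proof}

\subsection{Bernoulli \giro}
\label{sec:bernoulli}

With $b$ as in \eqref{eq:z and b}, define
\begin{align*}
  c = \frac{2 e^2 \sqrt{\alpha}}{\sqrt{2 \pi}} \exp\left[\frac{8 b}{2 - b}\right]
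  \left(1 + \sqrt{\frac{2 \pi}{4 - 2 b}}\right)\,, \qquad
  \kappa = \frac{4}{\sqrt{1 - b / 2}} \exp\left[\frac{\alpha b}{4 - 2 b}\right]\,.
\end{align*}
Theorem 2 of \citet{kveton19garbage} states that, for $a > 1 / \sqrt{2}$,
\begin{align}
  R(n) \leq \sum_{i = 2}^K \Delta_i
  \left[\left(\frac{16 \alpha c}{\Delta_i^2} \log n + 2\right) +
  \left(\frac{8 \alpha}{\Delta_i^2} \log n + 2\right)\right]\,.
  \label{eq:original}
\end{align}
We prove this bound without its second term.

\begin{theorem}
\label{thm:giro}
Let $a > 1 / \sqrt{2}$. In any Bernoulli bandit and for any $n \geq 1$, \giro{} satisfies
\begin{align*}
  R(n) \leq \sum_{i = 2}^K \Delta_i \left(\frac{16 \alpha c}{\Delta_i^2} \log n + 2\right)\,.
\end{align*}
In model \eqref{eq:model}, $16 \alpha c$ can be replaced with the smaller constant
$4 (\alpha + 1) \kappa$.
\end{theorem}
\begin{proof}
Appendix~\ref{sec:giro proof} treats model \eqref{eq:model}. It places $\tau$ halfway between
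the expected values of arms $1$ and $i$, obtains \eqref{eq:concentration} from Hoeffding's
lemma, and obtains \eqref{eq:optimism} from the change of measure in
Appendix~\ref{sec:optimism}. Appendix~\ref{sec:fractional} accounts for rounding.
\end{proof}

\subsection{Discussion}
\label{sec:discussion}

Both $c$ and $\kappa$ are upper bounds on the same expected inverse probability of optimism.
For $a = 1, 2, 3$, the values of $c$ are about $9.5 \times 10^{11}$, $1.1 \times 10^4$, and
$1.0 \times 10^3$. Those of $\kappa$ are about $720$, $31$, and $20$. As $a \to \infty$, $c$
diverges and $\kappa \to 4 e$.

In the original statement, the two terms of \eqref{eq:original} are labeled as bounds on the
intermediate quantities
\begin{align*}
  a_i = \sum_{s = 0}^{n - 1} \E{\min\{1 / Q_{1, s} - 1, n\}}\,, \qquad
  b_i = 1 + \sum_{s = 0}^{n - 1} \prob{Q_{i, s} > 1 / n}
\end{align*}
of model \eqref{eq:model}. Our proof does not need these bounds, but it implies them. They are
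trivial for $n = 1$, so let $n \geq 2$. For $q \in (0, 1]$ we have
$\min\{1 / q - 1, n\} \leq (n + 1) (1 - q)$. Hence \eqref{eq:concentration} and
\eqref{eq:optimism} give $a_i \leq W L + 1$. Markov's inequality and
\eqref{eq:concentration} give $b_i \leq L + 3$. The choices in Appendix~\ref{sec:giro proof}
satisfy $W \leq c$ and $L + 1 \leq 8 \alpha \Delta_i^{-2} \log n$, and both bounds follow.


\section{Related Work}
\label{sec:related work}

The algorithm, the bound \eqref{eq:original}, the midpoint threshold, and the plan of bounding
$\E{1 / Q_{1, s}}$ uniformly in $s$ are due to \citet{kveton19garbage}. Their reduction builds
on the analysis of Thompson sampling by \citet{agrawal13further}. Another version of it is
Theorem 36.2 of \citet{lattimore20bandit}. Theorem~\ref{thm:general} is a convenient variant
of these results, and we claim no new idea in it.

We know of no other proof of \eqref{eq:original}. The closest analysis is that of
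\citet{kveton19perturbed}, who use random pseudo rewards in place of resampling. It keeps the
two case analyses and the partition into layers. \citet{wang20residual} and
\citet{wan23multiplier} study the residual and multiplier bootstraps. \citet{baudry23general}
derive regret bounds from upper and lower bounds on sampling probabilities, which must be
supplied for each algorithm. \citet{kitamura26randomized} simplify the analysis of randomized
linear bandits by changing the perturbation. In contrast, we leave \giro{} as it is.

Our tools are classical. The Cauchy--Schwarz step in Lemma~\ref{lem:tail} is the second moment
method for a likelihood ratio. It is also the order-two case of probability preservation for
R\'enyi divergences \citep{mironov17renyi}. \citet{zhang20nonasymptotic} use related
Paley--Zygmund and reverse Chernoff arguments to bound tails from below, including binomial
tails. Lemma~\ref{lem:square} is a shifted form of a standard bound on squared sub-Gaussian
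variables \citep[Theorem 2.6]{wainwright19high}. What we add is the observation that these two
tools together bound the inverse probability of optimism, for the whole range
$a > 1 / \sqrt{2}$.


\section{Conclusions}

The regret bound of \giro{} follows from a count of pulls, a Chernoff bound, and a change of
measure. The change of measure explains the constant $b$ as the coefficient of a $\chi^2$
divergence, and the condition $b < 2$ as the convergence of a Gaussian integral. We do not
claim that this condition is necessary. \citet{kveton19garbage} argue informally that
$a = 1 / 3$ is enough, and our proof does not reach that value.


\appendix

\section{Proof of Theorem~\ref{thm:general}}
\label{sec:general proof}

Let $\cF_t$ be generated by all rewards, which were drawn in advance, and by the values and
pulls in rounds $1, \dots, t$. Given $\cF_{t - 1}$, the values in round $t$ are independent,
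and $\hat{\mu}_{j, t} \geq \tau$ has probability $Q_{j, s}$ when $T_{j, t - 1} = s$.

If arm $i$ is pulled with a value below $\tau$, then all values are below $\tau$. So each
round $t$ with $I_t = i$ falls into at least one of the following cases.

\paragraph{Case 1: $T_{i, t - 1} \leq L$.}
Arm $i$ is pulled in at most $L + 1$ such rounds.

\paragraph{Case 2: $T_{i, t - 1} > L$ and $\hat{\mu}_{i, t} \geq \tau$, or
$T_{1, t - 1} > L$ and $\hat{\mu}_{1, t} < \tau$.}
By a union bound over the round and the number of pulls, and by \eqref{eq:concentration}, the
expected number of such rounds is at most
\begin{align*}
  \sum_{L < s < t \leq n} \left(\E{Q_{i, s}} + \E{1 - Q_{1, s}}\right)
  \leq \binom{n}{2} \frac{2}{n^2} \leq 1\,.
\end{align*}

\paragraph{Case 3: $1 \leq T_{1, t - 1} \leq L$ and all values are below $\tau$.}
Arm $1$ is pulled whenever its value is the only one to reach $\tau$. Hence, on the event
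$T_{1, t - 1} = s$,
\begin{align*}
  \condprob{\max_j \hat{\mu}_{j, t} < \tau}{\cF_{t - 1}}
  & = (1 - Q_{1, s}) \, \condprob{\max_{j > 1} \hat{\mu}_{j, t} < \tau}{\cF_{t - 1}} \\
  & \leq (1 / Q_{1, s} - 1) \, \condprob{I_t = 1}{\cF_{t - 1}}\,.
\end{align*}
Take expectations over that event and sum over $t$. At most one round has both
$T_{1, t - 1} = s$ and $I_t = 1$, so the result is at most $\E{1 / Q_{1, s} - 1} \leq W - 1$.
Summing over $1 \leq s \leq L$, the expected number of rounds in this case is at most
$(W - 1) L$.

\medskip
The three cases add up to $(L + 1) + 1 + (W - 1) L = W L + 2$. \qed


\section{Proof of Theorem~\ref{thm:giro}}
\label{sec:giro proof}

We work in model \eqref{eq:model}. Fix $i > 1$ and let
$\tau = (a + \mu_i + \Delta_i / 2) / \alpha = (a + \mu_1 - \Delta_i / 2) / \alpha$.

\subsubsection*{Concentration}

For either arm, let $D = (U - V) + (X - \mu s)$, which equals $U - (a + \mu) s$. Applying
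\eqref{eq:hoeffding} to $U$ given $X$, and then to $X$, gives
$\E{e^{\lambda D}} \leq e^{\lambda^2 (m + s) / 8}$. By Markov's inequality with
$\lambda = \pm 4 d / (m + s)$,
\begin{align}
  \max\{\prob{D \geq d}, \, \prob{D \leq -d}\} \leq \exp[-2 d^2 / (m + s)]
  \quad \text{for } d > 0\,.
  \label{eq:chernoff}
\end{align}
With $d = s \Delta_i / 2$, this bounds both $\E{Q_{i, s}}$ and $\E{1 - Q_{1, s}}$ by
$\exp[-s \Delta_i^2 / (2 \alpha + 2)]$. So \eqref{eq:concentration} holds with
$L = 4 (\alpha + 1) \Delta_i^{-2} \log n$.

\subsubsection*{Optimism}

Since $m \tau \leq (a + \mu_1) s$, Theorem~\ref{thm:optimism} below gives \eqref{eq:optimism}
with $W = \kappa$. Theorem~\ref{thm:general} now yields
\begin{align*}
  \E{T_{i, n}} \leq \frac{4 (\alpha + 1) \kappa}{\Delta_i^2} \log n + 2\,.
\end{align*}

\subsubsection*{Comparison of the Constants}

As $4 (\alpha + 1) < 16 \alpha$, it remains to check that $\kappa \leq c$. Drop the $1$ in the
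last factor of $c$ and use $e \sqrt{\alpha} > e \sqrt{2.4} > 4$ to get
\begin{align}
  c \geq \frac{e^2 \sqrt{\alpha}}{\sqrt{1 - b / 2}} \exp\left[\frac{8 b}{2 - b}\right]
  \geq \frac{4}{\sqrt{1 - b / 2}} \exp\left[1 + \frac{8 b}{2 - b}\right]\,.
  \label{eq:c}
\end{align}
Since $\alpha b = 4 + b / \alpha \leq 4 + b$, the exponent in $\kappa$ is at most
$1 + 3 b / (4 - 2 b)$. Thus $\kappa \leq c$. \qed


\section{Optimism by a Change of Measure}
\label{sec:optimism}

\begin{theorem}
\label{thm:optimism}
In model \eqref{eq:model} with $a > 1 / \sqrt{2}$, for all $s \geq 1$ and $\mu \in [0, 1]$,
\begin{align*}
  \E{1 / \condprob{U \geq (a + \mu) s}{X}} \leq \kappa\,.
\end{align*}
\end{theorem}
\begin{proof}
The function $1 / v + 1 / (m - v)$ is convex on $[a s, (a + 1) s]$ and equals $b / s$ at both
ends. This interval contains $V$. So Lemma~\ref{lem:tail}, with $v = V$ and $u = (a + \mu) s$,
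gives
\begin{align*}
  1 / \condprob{U \geq (a + \mu) s}{X} \leq 4 \exp\left[b (Z + \sqrt{\alpha} / 2)^2\right]\,,
\end{align*}
where $Z$ is defined in \eqref{eq:z and b}. Now apply Lemma~\ref{lem:square} with
$\delta = \sqrt{\alpha} / 2$.
\end{proof}

\begin{lemma}
\label{lem:tail}
Let $0 < v < m$, $0 \leq u \leq m$, and $U \sim B(m, v / m)$. Then
\begin{align*}
  \frac{1}{\prob{U \geq u}}
  \leq 4 \exp\left[\left(\frac{1}{v} + \frac{1}{m - v}\right)
  \left(u + \frac{\sqrt{m}}{2} - v\right)^2\right]\,.
\end{align*}
\end{lemma}
\begin{proof}
Let $r = v / m$ and $p = \min\{(u + \sqrt{m} / 2) / m, \, 1\}$. Then $B(m, p)$ puts mass at
least $1 / 2$ on $[u, m]$. This is trivial if $p = 1$, and is \eqref{eq:cantelli} otherwise.
By the Cauchy--Schwarz inequality,
\begin{align*}
  \frac{1}{4} \leq \Bigg(\sum_{y \geq u} B(y; m, p)\Bigg)^2
  \leq \prob{U \geq u} \sum_{y = 0}^m \frac{B(y; m, p)^2}{B(y; m, r)}\,.
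\end{align*}
By the binomial theorem, the last sum equals
\begin{align*}
  \left(\frac{p^2}{r} + \frac{(1 - p)^2}{1 - r}\right)^m
  = \left(1 + \frac{(p - r)^2}{r (1 - r)}\right)^m
  \leq \exp\left[\left(\frac{1}{v} + \frac{1}{m - v}\right) (m p - v)^2\right]\,.
\end{align*}
Finally, $|m p - v| \leq |u + \sqrt{m} / 2 - v|$, because capping $p$ at $1$ can only bring it
closer to $r$.
\end{proof}

\begin{lemma}
\label{lem:square}
Let $X \sim B(s, \mu)$ and $Z = (\mu s - X) / \sqrt{s}$. For $0 < b < 2$ and
$\delta \in \mathbb{R}$,
\begin{align*}
  \E{e^{b (Z + \delta)^2}}
  \leq \frac{1}{\sqrt{1 - b / 2}} \exp\left[\frac{2 b \delta^2}{2 - b}\right]\,.
\end{align*}
\end{lemma}
\begin{proof}
Let $G$ be standard normal and independent of $Z$. For real $\beta$ and $\gamma < 1$,
completing the square gives
$\E{e^{\beta G + \gamma G^2 / 2}} = (1 - \gamma)^{-1 / 2} e^{\beta^2 / (2 - 2 \gamma)}$. Also,
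$\E{e^{\lambda Z}} \leq e^{\lambda^2 / 8}$ by \eqref{eq:hoeffding}. Conditioning first on $Z$
and then on $G$,
\begin{equation*}
  \E{e^{b (Z + \delta)^2}}
  = \E{e^{\sqrt{2 b} \, G (Z + \delta)}}
  \leq \E{e^{\sqrt{2 b} \, \delta G + b G^2 / 4}}
  = \frac{1}{\sqrt{1 - b / 2}} \exp\left[\frac{2 b \delta^2}{2 - b}\right]\,. \qedhere
\end{equation*}
\end{proof}


\section{Fractional Numbers of Pseudo Rewards}
\label{sec:fractional}

Appendices~\ref{sec:general proof} to \ref{sec:optimism} replace the entire original proof.
This appendix has no counterpart there. It checks that Theorem~\ref{thm:giro} survives the
rounding by which \giro{} is implemented for non-integer $a$.

Each time a value is needed, the algorithm independently draws
$k \in \{\lfloor a s \rfloor, \lceil a s \rceil\}$ with mean $a s$ and uses $k$ pseudo rewards
of each kind. Given $k$, the value is distributed as in \eqref{eq:model}, but with
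$m = s + 2 k$ and $V = k + X$. For $q = (a + \mu) / \alpha$, we have
\begin{align}
  m q - V = \mu s - X + \eta\,, \qquad
  \eta = (k - a s) (2 q - 1)\,, \qquad
  |\eta| \leq |k - a s| / \alpha\,.
  \label{eq:bias}
\end{align}
The claim is trivial for $n = 1$, so let $n \geq 2$. We keep $\tau$ from
Appendix~\ref{sec:giro proof} and verify the conditions of Theorem~\ref{thm:general} with
$L = 8 \alpha \Delta_i^{-2} \log n$ and $W = 2 c$.

\subsubsection*{Concentration}

Let $s > L$ and condition on $k$. Since $\alpha > 1 + \sqrt{2}$, we have $s > 13$ and
$\alpha s \Delta_i > 8 \alpha^2 \log 2 > 32$. Also $|m - \alpha s| \leq 2$, and
$U - m q = D - \eta$ by \eqref{eq:bias}. So a value of arm $i$ that reaches $\tau$ requires
\begin{align*}
  D \geq \frac{m \Delta_i}{2 \alpha} - \frac{1}{\alpha}
  \geq \frac{s \Delta_i}{2} - \frac{2}{\alpha}
  \geq \frac{7 s \Delta_i}{16}\,.
\end{align*}
A value of arm $1$ below $\tau$ requires the same bound on $-D$. As
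$m + s \leq (\alpha + 1) s + 2 \leq 3 \alpha s / 2$, inequality \eqref{eq:chernoff} bounds
each probability by
$\exp[-49 s \Delta_i^2 / (192 \alpha)] \leq \exp[-s \Delta_i^2 / (4 \alpha)] \leq n^{-2}$.

\subsubsection*{Optimism}

Consider arm $1$ and any $s \geq 1$. Let $k$ be an integer nearest to $a s$. It is drawn with
probability at least $1 / 2$, and $k \geq 1$ because $a s > 1 / 2$. From $V \in [k, k + s]$
and $a s \leq k + 1 / 2$,
\begin{align*}
  \frac{1}{V} + \frac{1}{m - V} \leq \frac{1}{k} + \frac{1}{k + s}
  \leq \frac{b}{s} \left(1 + \frac{1}{2 k}\right)\,.
\end{align*}
Let $\delta = (\sqrt{m} / 2 + \eta) / \sqrt{s}$. Lemma~\ref{lem:tail} with
$u = m q \geq m \tau$, together with \eqref{eq:bias}, gives
\begin{align*}
  1 / Q_{1, s} \leq 8 \exp\left[b (Z + \delta)^2 + b \, \frac{(Z + \delta)^2}{2 k}\right]\,.
\end{align*}
Here $m \leq (\alpha + 1) s$ and $|\eta| \leq 1 / (2 \alpha)$. Thus
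$4 \delta^2 \leq (\sqrt{\alpha + 1} + 1 / \alpha)^2 \leq \alpha + 3$, where the last step uses
$\alpha > 2.4$. Since $Z^2 \leq s$, $a s \leq 3 k / 2$, and $\alpha b \leq 4 + b$,
\begin{align*}
  \frac{(Z + \delta)^2}{2 k}
  & \leq \frac{s (1 + \delta^2)}{k}
  \leq \frac{3 (\alpha + 7)}{8 a}
  = \frac{3}{4} + \frac{3}{a}
  \leq 1 + 3 b
  \leq \frac{5}{2 - b}\,, \\
  \frac{2 b \delta^2}{2 - b}
  & \leq \frac{2 + 2 b}{2 - b}
  = 1 + \frac{3 b}{2 - b}\,.
\end{align*}
By Lemma~\ref{lem:square} and \eqref{eq:c},
\begin{align*}
  \E{1 / Q_{1, s}}
  \leq \frac{8}{\sqrt{1 - b / 2}} \exp\left[1 + \frac{8 b}{2 - b}\right] \leq 2 c\,.
\end{align*}
Theorem~\ref{thm:general} now gives
$\E{T_{i, n}} \leq 16 \alpha c \Delta_i^{-2} \log n + 2$. \qed

\end{document}
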